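\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ton}{\mathfrak{T}}
\newcommand{\Mod}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wass}{\mathbf{d}_1}
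\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{Generic well-posedness of first order quasi-stationary\\ Mean Field Games with time-dependent Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first order quasi-stationary Mean Field Games system couples an ergodic Hamilton-Jacobi equation with a continuity equation. Its velocity field can be multivalued, and discontinuous in both the position and the distribution of the agents. We prove that, for a generic Tonelli Hamiltonian on the torus depending continuously on time and on the distribution, the system is well posed for every initial probability measure. Nothing is assumed on the Aubry set. This follows from a quantitative result. For $H_0(p)-F(x,m)$, with $H_0$ smooth and Tonelli and $F$ a smooth nonlocal coupling, an arbitrarily small Gaussian potential, regular in space and rough in time, almost surely yields existence, uniqueness, Lipschitz stability and a bi-Lipschitz flow. The same holds for Tonelli Hamiltonians with finitely many smooth coefficients, when all of them are perturbed. An example shows that potentials which are small in the Lipschitz norm in time do not suffice.
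\end{abstract}

\noindent\textit{Keywords:} Mean Field Games, weak KAM theory, generic properties, regularization by noise.\\
\noindent\textit{Mathematics Subject Classification:} 35Q89, 49N80, 37J51, 60H50.

\section{Introduction}

Mean Field Games (MFG), due to Lasry and Lions \cite{ll} and to Huang, Malham\'e and Caines \cite{hcm}, describe equilibria of large populations in which each agent reacts to the distribution $m$ of the others. In the classical theory the agents anticipate the whole future of $m$, and this leads to a forward-backward system of equations.

The quasi-stationary model of Mouzouni \cite{mou}, see also \cite{cm}, gives up this foresight. At each time an agent freezes the environment it observes, solves the resulting ergodic control problem, and follows the optimal feedback for an instant. If the agents are subject to independent Brownian noises, the feedback is unique and depends regularly on $m$. Under suitable assumptions the system is then well posed, without any monotonicity of the coupling.

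This paper concerns deterministic agents, that is, the first order system
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&\cH(t,x,Du(t),m(t))=\alpha(t) &&\text{in }\T^d,\ \forall t\in[0,T],\\
&\partial_t m-\diver\big(m\,D_p\cH(t,x,Du(t),m(t))\big)=0 &&\text{in }\T^d\times(0,T),\\
&m(0)=m_0 &&\text{in }\T^d,
\end{aligned}
\right.
\end{equation}
where $\T^d=\R^d/\mathbb Z^d$. Three difficulties appear. The first equation may have many solutions, even up to constants. These may change abruptly with $m$, because the Aubry set may jump. Finally, $Du$ may be discontinuous in $x$.

Camilli, Marchi and Mendico \cite{cmm} raised the question of well-posedness for \eqref{MFG}, with $\cH$ independent of $t$. They obtained existence for $m_0\in L^\infty$, assuming that along every continuous curve $m(\cdot)$ the Aubry sets have exactly one common point. They noted that this does not guarantee uniqueness. Hu \cite{hu} proved existence for contact Hamiltonians, and convergence of the vanishing discount approximation along subsequences when the Aubry set is a single point. These hypotheses on the Aubry set exclude games in which the crowd changes the preferred destination of the agents.

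We show that all three difficulties disappear after an arbitrarily small time-dependent perturbation of $\cH$. The results hold in any dimension, with no hypothesis on the Aubry set and no monotonicity.
\begin{enumerate}
\item Let $\cH=H_0(p)-F(x,m)$, with $H_0$ smooth and Tonelli and $F$ a smooth nonlocal coupling. Add to $F$ a certain stationary Gaussian potential $W(t,x)$, of any positive intensity, with Hurst index $h<1/3$ in time. Almost surely, for all such $F$ and all probability measures $m_0$ at once, \eqref{MFG} has a unique solution. It depends on $m_0$ in a Lipschitz way, it is transported by a bi-Lipschitz flow, and it is the limit of the systems with $N$ agents. The same holds if $\cH$ depends on $(t,x,m)$ through finitely many smooth coefficients and all of them are perturbed (Theorem \ref{thm:main}).
\item Among all Tonelli Hamiltonians depending continuously on $(t,m)$ in the $C^2_{\rm loc}$ topology, those for which \eqref{MFG} is well posed for every $m_0$ contain a dense $G_\delta$ set. Moreover, for every Hamiltonian of this class, a generic potential $V(t,x)$ gives existence for all $m_0\in L^\infty$ (Theorem \ref{thm:generic}).
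\item For the well-posed Hamiltonians above, the vanishing discount approximation converges without extraction of subsequences. So does the vanishing viscosity approximation, for $C^3$ Hamiltonians satisfying a quadratic growth condition (Proposition \ref{prop:limits}).
\end{enumerate}
The field $W$ is a common noise in the cost. The agents freeze it as they freeze $m$, so the Hamilton-Jacobi equation keeps its form. The dependence on time cannot be dropped. Proposition \ref{prop:counter} gives a smooth monotone game in which uniqueness fails, for some $m_0$, under every potential that is small in the Lipschitz norm in time. We do not treat indices $h\ge1/3$, in particular Brownian noise. For a general $\cH$ perturbed by potentials alone, we prove existence only.

Our starting point is Ma\~n\'e's theorem \cite{mane} on the generic uniqueness of minimizing measures. It concerns one Hamiltonian, whereas \eqref{MFG} runs through a curve of Hamiltonians that reacts to the perturbation. This curve may cross the exceptional set, and could a priori remain on it. The key fact is that the agents have bounded speed, so their reaction is Lipschitz in time. We show that no Lipschitz reaction can follow $W$: along every one, the exceptional times have measure zero. Moreover, the time integral of the velocity is a Lipschitz function of the reaction, in a suitable H\"older norm.

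The last estimate belongs to the pathwise theory of regularization by noise of Davie \cite{davie} and Catellier and Gubinelli \cite{cg}; see \cite{gg} for generic perturbations and \cite{wr} for infinite dimensions. We use their averaged fields and the martingale argument behind L\^e's stochastic sewing lemma \cite{le}. In those works the noise is added to the unknown. Likewise, Delarue \cite{del} and Marx \cite{marx} restore uniqueness in mean field problems by a noise that moves the distribution. Here no noise is added to the dynamics, and regularity in the position has to be extracted from the potential. We obtain it by viewing the environment from the agent, and by letting the high Fourier modes of $W$ decorrelate quickly. The passage from density to genericity goes back to Orlicz \cite{orl}.

Section \ref{sec:HJ} collects what we need from weak KAM theory. Section \ref{sec:relaxed} defines solutions and studies their compactness. The main theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:generic} contains the generic results and the counterexample.

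\section{The ergodic Hamilton-Jacobi equation}\label{sec:HJ}

We write $\cP$ for the compact space of probability measures on $\T^d$, with the Kantorovich-Rubinstein distance $\Wass$. Let $\Ton$ be the set of Tonelli Hamiltonians: the functions $H\in C^2(\T^d\times\R^d)$ that are superlinear in $p$ and satisfy $D^2_pH>0$. It carries the topology of $C^2$ convergence on compact sets. A function convex in $p$ is superlinear if and only if for each $k\in\N$ there is $R>0$ such that $H(x,p)-H(x,0)>kR$ for all $x$ and all $|p|=R$. For each $k$ this condition is open. Hence $\Ton$ is a $G_\delta$ subset of a Fr\'echet space, and superlinearity is uniform on compact subsets of $\Ton$.

For $H\in\Ton$ there is exactly one constant $\alpha(H)$ for which
\[
H(x,Du)=\alpha(H)\qquad\text{in }\T^d
\]
has viscosity solutions. We denote by $\cS(H)\subset C(\T^d)$ the set of those with $u(0)=0$, and by $L$ the Legendre transform of $H$. Semiconcavity is always meant with a linear modulus.

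\begin{proposition}\label{prop:wk}
\begin{itemize}
\item[(i)] $\alpha(H)=\inf_{\varphi\in C^1}\max_x H(x,D\varphi(x))$.
\item[(ii)] If $u\in\cS(H)$, every Lipschitz curve $\gamma$ satisfies, for $a<b$,
\begin{equation}\label{dom}
u(\gamma(b))-u(\gamma(a))\le\int_a^bL(\gamma,\dot\gamma)\,dr+\alpha(H)(b-a).
\end{equation}
For every $x$ there is a \emph{calibrated} curve $\gamma:(-\infty,0]\to\T^d$ with $\gamma(0)=x$, that is, one for which equality holds for all $a<b\le0$.
\item[(iii)] When $H$ ranges in a compact subset of $\Ton$, the functions in $\cS(H)$ are equi-Lipschitz and equi-semiconcave. The map $\alpha$ is continuous and $\cS$ has closed graph.
\end{itemize}
\end{proposition}

\begin{proof}
For (i) and (ii) see \cite{Fa}. We check the uniformity in (iii). Since $|\alpha(H)|\le\|H(\cdot,0)\|_\infty$, superlinearity bounds $\|Du\|_\infty$. Along a calibrated curve $L+\alpha(H)\le\|Du\|_\infty|\dot\gamma|$, which bounds $|\dot\gamma|$. The second derivatives of $L$ are bounded on bounded sets, uniformly in $H$. Thus \eqref{dom}, applied on $[-1,0]$ to $\gamma(r)\pm(1+r)y$ with $|y|\le 1$, gives $u(x+y)+u(x-y)-2u(x)\le C|y|^2$. The remaining assertions follow from the stability of viscosity solutions.
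\end{proof}

\begin{definition}
For $x\in\T^d$ and $H\in\Ton$, let $\Pi(x,H)$ be the union of the superdifferentials $D^+u(x)$ over $u\in\cS(H)$. Set
\begin{align*}
\cV(x,H)&=\operatorname{conv}\{-D_pH(x,p):p\in\Pi(x,H)\},\\
\varrho(x,H)&=\min\{1,\ \diam\cS(H)+\diam\Pi(x,H)\}.
\end{align*}
The pair $(x,H)$ is \emph{regular} if $\varrho(x,H)=0$.
\end{definition}

Regularity means that $\cS(H)$ consists of a single function $u$ and that $u$ is differentiable at $x$. In this case $\cV(x,H)=\{-D_pH(x,Du(x))\}$. We recall from \cite{cs} that, if equi-semiconcave functions $u_k$ converge uniformly to $u$, then
\begin{equation}\label{closed}
x_k\to x,\quad p_k\in D^+u_k(x_k),\quad p_k\to p\quad\Longrightarrow\quad p\in D^+u(x).
\end{equation}
By Proposition \ref{prop:wk}(iii), the maps $\cS$, $\Pi$ and $\cV$ are therefore upper semicontinuous with nonempty compact values. In particular they have Borel selections, and the functions $\varrho$ and $\diam\cS$ are upper semicontinuous.

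The next statement is a variant of the argument of Ma\~n\'e \cite{mane}. Let $(f_j)$ be the real trigonometric orthonormal basis of $L^2(\T^d)$.

\begin{proposition}\label{prop:mane}
Let $H\in\Ton$. Let $V=\sum_j\xi_jf_j$ converge almost surely in $C^2$, where the $\xi_j$ are independent random variables without atoms. Then $\cS(H-V)$ is almost surely a singleton.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:wk}(i), $\alpha$ is a convex function of the potential. A convex function on $\R$ is differentiable outside a countable set. Condition on all the variables except $\xi_j$, for each $j$ in turn. We find that almost surely $\tilde H=H-V$ has the following property: for every $j$, the function $c\mapsto\alpha(\tilde H+cf_j)$ is differentiable at $0$.

Fix such an $\tilde H$. Let $\gamma$ be calibrated for some $u\in\cS(\tilde H)$, and let $\mu$ be a limit point of $t^{-1}\int_{-t}^0\delta_{\gamma(r)}\,dr$ as $t\to\infty$. Write \eqref{dom} along $\gamma$ for an element of $\cS(\tilde H+cf_j)$, subtract the equality for $u$, and divide by $t$. In the limit,
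\[
\alpha(\tilde H+cf_j)\ge\alpha(\tilde H)+c\int f_j\,d\mu\qquad\forall c\in\R .
\]
This determines every $\int f_j\,d\mu$, so $\mu$ depends neither on $u$ nor on $\gamma$. A point $z$ of its support thus lies in the closure of every calibrated curve.

Now let $u,u'\in\cS(\tilde H)$, and let $\gamma$ be calibrated for $u$ with $\gamma(0)=x$. By \eqref{dom} for $u'$, we have $(u-u')(x)\ge(u-u')(\gamma(r))$ for all $r\le0$. Hence $(u-u')(x)\ge(u-u')(z)$. Exchanging $u$ and $u'$ shows that $u-u'$ is constant.
\end{proof}

\section{The quasi-stationary Mean Field Games system: relaxed solutions}\label{sec:relaxed}

A \emph{model} is a continuous map $\cH:[0,T]\times\cP\to\Ton$, written $\cH[t,m]=\cH(t,\cdot,\cdot,m)$. The space $\Mod$ of models, with the topology of uniform convergence, is completely metrizable.

\begin{definition}
A \emph{solution} of \eqref{MFG} is a triple $(u,\alpha,m)$, with $u$ Borel, $m\in C([0,T];\cP)$ and $m(0)=m_0$, such that:
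\begin{itemize}
\item $u(t)\in\cS(\cH[t,m(t)])$ and $\alpha(t)=\alpha(\cH[t,m(t)])$ for every $t$;
\item $u(t)$ is differentiable at $x$ for $m(t,dx)\,dt$-a.e.\ $(t,x)$;
\item the continuity equation holds in the sense of distributions.
\end{itemize}
A \emph{relaxed solution} is a curve $m\in C([0,T];\cP)$ solving $\partial_tm+\diver(mv)=0$ for some Borel field $v$ with $v(t,x)\in\cV(x,\cH[t,m(t)])$ for all $(t,x)$. Its \emph{defect} is
\[
\cD(m)=\int_0^T\!\!\int_{\T^d}\varrho(x,\cH[t,m(t)])\,m(t,dx)\,dt .
\]
The model $\cH$ is \emph{well posed} if for every $m_0\in\cP$ there is exactly one relaxed solution with $m(0)=m_0$, and its defect is zero.
\end{definition}

\begin{remark}\label{rem:sol}
Borel selections of $\cV$ and $\cS$ show that the component $m$ of a solution is a relaxed solution, and that a relaxed solution with zero defect comes from a solution. So a well-posed model has a solution for every $m_0$. Its components $m$ and $\alpha$ are unique, and $u(t)$ is unique for a.e.\ $t$. At such times $u(t)$ agrees, up to a constant, with the Peierls barrier issued from any point.
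\end{remark}

\begin{lemma}\label{lem:closure}
Let $\cH\in\Mod$ and $0\le\nu_k\to0$. Let $m^k\in C([0,T];\cP)$ solve $\partial_tm^k-\nu_k\Delta m^k+\diver(m^kv^k)=0$, with equibounded Borel fields $v^k$. Suppose that, along any subsequence,
\begin{equation}\label{star}
\big(t_k,x_k,m^k(t_k),v^k(t_k,x_k)\big)\to(t,x,\mu,w)\quad\Longrightarrow\quad w\in\cV(x,\cH[t,\mu]).
\end{equation}
Then $(m^k)$ is relatively compact in $C([0,T];\cP)$, and its limit points are relaxed solutions.
\end{lemma}

\begin{proof}
For $\varphi\in C^2$ the functions $t\mapsto\int\varphi\,dm^k(t)$ are equi-Lipschitz, which gives compactness. Let $Q^k$ be the image of $m^k(t,dx)\,dt$ under $(t,x)\mapsto(t,x,v^k(t,x))$. Along a subsequence $m^k\to m$ and $Q^k\rightharpoonup Q$, and the marginal of $Q$ in $(t,x)$ is $m(t,dx)\,dt$. By \eqref{star}, $w\in\cV(x,\cH[t,m(t)])$ for all $(t,x,w)$ in the support of $Q$. Let $v(t,x)$ be the conditional mean of $w$ given $(t,x)$. Passing to the limit in the equation gives $\partial_tm+\diver(mv)=0$. By convexity $v\in\cV$ outside a null set, on which we redefine $v$ by a Borel selection.
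\end{proof}

\begin{proposition}\label{prop:relaxed}
\begin{itemize}
\item[(i)] For every $\cH\in\Mod$ and $m_0\in\cP$ there is a relaxed solution starting from $m_0$. If $m_0\in L^\infty$, there is one with bounded density.
\item[(ii)] Let $m^k$ be relaxed solutions for models $\cH^k\to\cH$. Then a subsequence converges to a relaxed solution $m$ for $\cH$, and along it $\limsup\cD(m^k)\le\cD(m)$.
\item[(iii)] There is an upper semicontinuous function $\Phi:\Mod\to[0,\infty)$ that vanishes exactly at the well-posed models.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $t_i=iT/k$. Given $m^k(t_i)$, let $H_i=\cH[t_i,m^k(t_i)]$, and let $u_i$ be an element of $\cS(H_i)$ mollified at scale $1/k$. On $[t_i,t_{i+1})$ we transport $m^k$ by the $C^1$ field $v^k=-D_pH_i(x,Du_i)$. The range of $\cH$ is compact, so the $u_i$ are equi-Lipschitz and $D^2u_i\le C\,\mathrm{Id}$. Property \eqref{star} follows from \eqref{closed} and the closed graph of $\cS$, and Lemma \ref{lem:closure} applies. Moreover $\diver v^k\ge-C$, so that $\|m^k(t)\|_\infty\le e^{Ct}\|m_0\|_\infty$.

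(ii) Lemma \ref{lem:closure} applies because $\cV$ is upper semicontinuous. The images of $m^k(t,dx)\,dt$ under $(t,x)\mapsto(x,\cH^k[t,m^k(t)])$ converge weakly to the corresponding image for $m$ and $\cH$. Since $\varrho$ is bounded and upper semicontinuous, the inequality follows.

(iii) Let $\Phi(\cH)$ be the supremum of $\cD(m)+\sup_t\Wass(m(t),m'(t))$ over all pairs of relaxed solutions with $m(0)=m'(0)$, and use (i) and (ii).
\end{proof}

By (ii), the solution of a well-posed model is stable under perturbations of $m_0$ and of $\cH$. It is also the limit of the viscous and discounted systems
\begin{equation}\label{approx}
\left\{
\begin{aligned}
&-\nu\Delta u(t)+\lambda u(t)+\cH(t,x,Du(t),m(t))=\alpha(t),\\
&\partial_tm-\nu\Delta m-\diver\big(m\,D_p\cH(t,x,Du(t),m(t))\big)=0,\qquad m(0)=m_0 .
\end{aligned}
\right.
\end{equation}
Here $\nu,\lambda\in[0,1]$, and $\alpha\equiv0$ if $\lambda>0$. Solutions are understood as for \eqref{MFG}, without the normalization of $u$, and with $u(t)\in C^2$ if $\nu>0$.

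\begin{proposition}\label{prop:limits}
Let $\cH$ be well posed, and let $(u,\alpha,m)$ solve \eqref{MFG}. Let $(u^k,\alpha^k,m^k)$ solve \eqref{approx} with $(\nu_k,\lambda_k)\to0$. Unless all $\nu_k$ vanish, assume that each $\cH[t,\mu]$ is of class $C^3$ and that
\begin{equation}\label{growth}
\cH\ge c|p|^2-C,\qquad|D_x\cH|\le C(1+|p|^2)
\end{equation}
for some $c,C>0$. Then $m^k\to m$ in $C([0,T];\cP)$, and $u^k(t)-u^k(t,0)\to u(t)$ uniformly for a.e.\ $t$.
\end{proposition}

\begin{proof}
We claim that the functions $u^k(t)$ are equi-Lipschitz and equi-semiconcave. Drop $k$ and $t$, and call $H$ the frozen Hamiltonian. The maximum principle gives $|\lambda u-\alpha|\le\|H(\cdot,0)\|_\infty$. If $\nu=0$, then $u$ is the minimum of the discounted action (see \cite{dfiz}), and the proof of Proposition \ref{prop:wk}(iii) applies.

If $\nu>0$, then $u\in C^4$ by elliptic regularity, and we use Bernstein's method. At a maximum point of $|Du|^2$, the differentiated equation gives $\nu|D^2u|^2\le|D_xH|\,|Du|$. Hence at that point
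\[
(c|Du|^2-C)_+^2\le(\nu\Delta u)^2\le C(1+|Du|^3),
\]
which bounds $\|Du\|_\infty$. Next, let $(x,e)$ maximize $u_{ee}(x)$ over $\T^d\times\{|e|=1\}$. Differentiating twice in the direction $e$, we obtain at $x$
\[
D^2_pH\,Du_e\cdot Du_e\le C(1+|Du_e|).
\]
Thus $u_{ee}(x)\le|Du_e(x)|\le C$, and the claim is proved.

If $(t_k,m^k(t_k))\to(t,\mu)$, every limit point of $u^k(t_k)-u^k(t_k,0)$ belongs to $\cS(\cH[t,\mu])$, by stability of viscosity solutions. Define the velocity everywhere by means of a Borel selection of $D^+u^k$. Then \eqref{closed} gives \eqref{star}. The conclusion follows from Lemma \ref{lem:closure}, since $m$ is the only relaxed solution and $\cS(\cH[t,m(t)])$ is a singleton for a.e.\ $t$.
\end{proof}

\section{The quasi-stationary Mean Field Games system: well-posedness under a random perturbation}\label{sec:main}

Fix $n\ge1$. Let $(e_j)$ be the orthonormal basis of $L^2(\T^d;\R^n)$ formed by the products of the $f_i$ with the coordinate vectors. If $e_j$ has frequency $k\in\mathbb Z^d$, put $\kappa_j=1+|k|$. We denote by $E^q$ the Sobolev space with norm $\|a\|_q^2=\sum_j\kappa_j^{2q}a_j^2$, where $a=\sum_ja_je_j$. We fix parameters
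\begin{equation}\label{par}
\eps>0,\qquad 0<h<\frac13,\qquad s>d+3,\qquad q>s+2+\frac{20d}{1-3h}.
\end{equation}

Let $(B_j)$ be independent two-sided Brownian motions, and let $\cF_t$ be generated by their increments before time $t$. With $g(r)=r^{h-1/2}e^{-r}$ and $\omega_j=\kappa_j^{(d+5)/(2h)}$, define
\begin{equation}\label{noise}
W(t)=\eps\sum_j\kappa_j^{-s}\zeta_j(t)\,e_j,\qquad
\zeta_j(t)=\int_{-\infty}^t\sqrt{\omega_j}\;g(\omega_j(t-r))\,dB_j(r).
\end{equation}
Each $\zeta_j$ is a copy, run at speed $\omega_j$, of the Mat\'ern process of index $h$, a stationary Gaussian process with continuous paths. Covering $[0,\omega_jT]$ by unit intervals gives $\E\sup_{[0,T]}|\zeta_j|\le C_p\,\omega_j^{1/p}$ for every $p\ge1$. Hence almost surely $W\in C([0,T];C^\ell)$ for every integer $\ell<s-d$, and in particular for $\ell=3$. The law of $W(t)$ does not depend on $t$. It is invariant under the translations $\tau_xY=Y(\cdot+x)$, because the sine and the cosine of a given frequency have the same variance.

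We consider the models
\begin{equation}\label{model}
\cH^W(t,x,p,m)=\sH\big(p,\,A(t,m)(x)+W(t,x)\big)
\end{equation}
under the following assumptions.
\begin{itemize}
\item[{\bf(H)}] $\sH\in C^\infty(\R^d\times\R^n)$. For each $y$, the function $\sH(\cdot,y)$ is superlinear and $D^2_p\sH>0$. The first coefficient is a potential, that is, $\partial_{y_1}\sH\equiv-1$.
\item[{\bf(C)}] The map $A:[0,T]\times\cP\to E^q$ is Lipschitz and has a Lipschitz intrinsic derivative $D_mA:[0,T]\times\cP\times\T^d\to(E^q)^d$. This means that, for bounded $\R^d$-valued random variables $X,X'$ on a space with probability $\pi$,
\[
A(t,[X])-A(t,[X'])=\int_0^1\!\!\int D_mA(t,[X^\lambda],X^\lambda)\,(X-X')\,d\pi\,d\lambda .
\]
Here $X^\lambda=\lambda X+(1-\lambda)X'$, and $[X]$ is the law of $X$ modulo $\mathbb Z^d$.
\end{itemize}
For $Y\in C^2(\T^d;\R^n)$ we put $H_Y(x,p)=\sH(p,Y(x))$. The map $Y\mapsto H_Y$ is continuous into $\Ton$, so that $\cH^W\in\Mod$.

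\begin{theorem}\label{thm:main}
Assume {\bf(H)} and \eqref{par}, and let $W$ be given by \eqref{noise}. There is an event of probability one on which, for every $A$ satisfying {\bf(C)}, the model $\cH^W$ is well posed. In particular, for every $m_0\in\cP$ system \eqref{MFG} has a solution $(u,\alpha,m)$, which is unique in the sense of Remark \ref{rem:sol}. Moreover, the following properties hold with a finite constant $C$, which depends on $A$ and on the realization of $W$ but not on the initial data.
\begin{itemize}
\item[(i)] Any two solutions satisfy $\sup_t\Wass(m(t),m'(t))\le C\,\Wass(m_0,m_0')$.
\item[(ii)] For every $x\in\T^d$ there is exactly one Lipschitz curve $X(\cdot,x)$ starting from $x$ such that, for a.e.\ $t$, the function $u(t)$ is differentiable at $X(t,x)$ and
\[
\partial_tX=-D_p\cH^W\big(t,X,Du(t,X),m(t)\big).
\]
The maps $X(t,\cdot)$ are bijections of $\T^d$ that are $C$-Lipschitz together with their inverses, and $m(t)=X(t,\cdot)\#m_0$. Thus upper and lower bounds on the density are preserved up to the factor $C^d$.
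\item[(iii)] For every $N$ and all initial positions, the system of $N$ agents
\[
\dot X_i\in\cV\big(X_i,\cH^W[t,m^N(t)]\big),\qquad m^N(t)=\frac1N\sum_{i=1}^N\delta_{X_i(t)},
\]
has exactly one solution. Along it the right-hand sides are singletons for a.e.\ $t$, and $\sup_t\Wass(m^N(t),m(t))\le C\,\Wass(m^N(0),m_0)$.
\end{itemize}
\end{theorem}

We first describe some games covered by the theorem.

\begin{example}\label{ex}
(i) Take $n=1$ and $\sH(p,y)=H_0(p)-y$, with $H_0$ smooth and Tonelli. Then $\cH^W=H_0(p)-F(x,m)-W(t,x)$, where $F=A$, and only the potential is perturbed. Assumption {\bf(C)} holds for every $q$ if
\[
F(x,m)=\Psi\Big(x,\int_{\T^d}k(x,y)\,m(dy)\Big)
\]
with $\Psi$ and $k$ smooth, $k$ possibly vector valued. For $H_0=|p|^2/2$, condition \eqref{growth} holds as well. In this case the projected Aubry set is the set of minimum points of $F(\cdot,m)+W(t)$, and it is free to split and to jump.

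(ii) More generally, let $H(x,p,z)$ be smooth on $\T^d\times\R^d\times\R^l$ and Tonelli for each $z$. Let $Z(t,m):\T^d\to\R^l$ satisfy {\bf(C)}. Take a smooth embedding $\iota:\T^d\to\R^{2d}$, a smooth left inverse $P$ of $\iota$ defined near its image, and a cutoff $0\le\chi\le1$ which is supported in the domain of $P$ and equals $1$ on $\iota(\T^d)$. Put
\[
\sH(p,y_1,y',z)=\chi(y')H(P(y'),p,z)+(1-\chi(y'))|p|^2-y_1,\qquad A=(0,\iota,Z).
\]
Then {\bf(H)} and {\bf(C)} hold, and $\sH(p,A)=H(x,p,Z)$. This includes non-separable Hamiltonians, such as those of nonlocal congestion models. Here $W$ is not just a potential.
\end{example}

The proof rests on three lemmas about $W$, which do not involve the game. We write $\E_t$ for the conditional expectation given $\cF_t$. The first lemma is a simple form of stochastic sewing \cite{le}.

\begin{lemma}\label{lem:mart}
Let $p\ge2$ and $0\le b<1/2$. Let $f$ be a real adapted process on $[0,T]$, continuous in $L^p$, such that $\|\E_tf(r)\|_{L^p}\le M(r-t)^{-b}$ for $t<r$. Then, for every interval $I\subset[0,T]$,
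\[
\Big\|\int_If(r)\,dr\Big\|_{L^p}\le C_b\,p\,M\,|I|^{1-b}.
\]
\end{lemma}

\begin{proof}
Divide $I$ into $2^l$ equal intervals $J$, with left endpoint $t_J$, midpoint $t'_J$ and right half $J^+$. By continuity and adaptedness, the sums $S_l=\sum_J\int_J\E_{t_J}f(r)\,dr$ converge to $\int_If$ in $L^p$. We have $\|S_0\|_{L^p}\le 2M|I|^{1-b}$ and
\[
S_{l+1}-S_l=\sum_J\int_{J^+}(\E_{t_J'}-\E_{t_J})f(r)\,dr .
\]
The terms of this sum are martingale differences, with $L^p$ norms at most $4M|J|^{1-b}$. Burkholder's inequality gives $\|\sum d_i\|_{L^p}\le p\,(\sum\|d_i\|_{L^p}^2)^{1/2}$ for martingale differences $d_i$. Hence $\|S_{l+1}-S_l\|_{L^p}\le4pM|I|^{1-b}\,2^{-l(1/2-b)}$, which is summable.
\end{proof}

For $\theta=(x,a)\in\R^d\times E^q$ we use the two norms
\[
|\theta|=|x|+\|a\|_q,\qquad|\theta|_0=|x|+\|a\|_{s+2}\le|\theta|,
\]
and we put $\mathbb B_R=\{|\theta|\le R\}$. Given $G:C^2(\T^d;\R^n)\to[-1,1]$ and an interval $I$, set
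\[
G_r(\theta)=G\big(\tau_x(a+W(r))\big),\qquad G_I(\theta)=\int_IG_r(\theta)\,dr .
\]
The argument of $G$ is the environment seen by an agent at $x$ when the crowd contributes $a$. We call $G$ \emph{elementary} if it is a smooth function, with bounded derivatives, of finitely many Fourier coefficients. Finally, put
\[
c_0=\frac{1-3h}2,\qquad\sigma=\frac12+\frac{c_0}2,\qquad\beta=\frac12-\frac{c_0}4,\qquad\eta=\frac{c_0}{10}.
\]
These exponents satisfy
\begin{equation}\label{expo}
\frac12<\sigma<1-\frac{3h}2,\qquad\sigma+\beta>1,\qquad\beta+2\eta<\frac12,\qquad\frac d{q-s-2}<\eta .
\end{equation}
In the next two lemmas, constants may depend on $R,T,d,n$ and on the parameters in \eqref{par}, but never on $G$.

\begin{lemma}\label{lem:frozen}
Let $G$ be elementary, with $|G|\le1$, and let $R\ge1$. There is a random variable $K$, with $\E K\le C$, such that for all intervals $I\subset[0,T]$ and all $\theta,\theta'\in\mathbb B_R$,
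\[
\|DG_I(\theta)\|\le K|I|^\sigma,\qquad\|DG_I(\theta)-DG_I(\theta')\|\le K|I|^\sigma|\theta-\theta'|^\beta .
\]
Here $\|\cdot\|$ is the norm dual to $|\cdot|$.
\end{lemma}

\begin{proof}
Only finitely many frequencies matter, so all the derivatives below are classical and commute with conditional expectations.

\emph{Step 1: conditional smoothing.} Let $0\le t<r\le T$ and $\rho=r-t$. Splitting the integrals in \eqref{noise} at $t$, we write $W(r)=\hat W+Z$, where $\hat W$ is $\cF_t$-measurable and $Z$ is independent of $\cF_t$. Put $\Gamma(y)=\int_0^yg^2$. The coordinates of $Z$ and of $\hat W$ are independent centered Gaussian variables, with respective variances
\[
\eps^2\kappa_j^{-2s}\,\Gamma(\omega_j\rho)\qquad\text{and}\qquad\eps^2\kappa_j^{-2s}\big(\Gamma(\infty)-\Gamma(\omega_j\rho)\big).
\]
The law of $Z$ is invariant under translations. Therefore
\[
\phi(\theta):=\E_tG_r(\theta)=\bar G\big(\tau_x(a+\hat W)\big),\qquad\text{where }\bar G(Y)=\E\,G(Y+Z).
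\]
The Cameron-Martin norm of $Z$, given by $|f|_\rho^2=\eps^{-2}\sum_j\kappa_j^{2s}\langle f,e_j\rangle^2/\Gamma(\omega_j\rho)$, is also invariant under translations. Gaussian integration by parts and the bound $|G|\le1$ give
\begin{equation}\label{ibp}
|D\bar G[f]|\le|f|_\rho,\qquad|D^2\bar G[f,f']|\le2|f|_\rho|f'|_\rho .
\end{equation}
Since $\Gamma(\omega_j\rho)\ge\Gamma(\rho)\ge c\rho^{2h}$, we have $|f|_\rho\le C\rho^{-h}\|f\|_s$.

To differentiate in $x$ we must also control the derivatives of $\hat W$ in this norm. This is the purpose of the speeds $\omega_j$. For all $y>0$ we have $\Gamma(\infty)-\Gamma(y)\le Cy^{-2h}\Gamma(y)$. So every spatial derivative $\partial$ of order at most two satisfies
\[
\E|\partial\hat W|_\rho^2\le C\sum_j\kappa_j^4(\omega_j\rho)^{-2h}=C\rho^{-2h}\sum_j\kappa_j^{-d-1}\le C\rho^{-2h}.
\]
Let $\Lambda=1+\rho^h\sum_\partial|\partial\hat W|_\rho$. As $\hat W$ is Gaussian, $\|\Lambda^2\|_{L^p}\le Cp$ for $p\ge2$.

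The first and second derivatives of $\theta\mapsto\tau_x(a+\hat W)$, in the directions $\xi=(y,f)$ and $\xi'=(y',f')$, are
\[
\tau_x\big(y\cdot D(a+\hat W)+f\big)\quad\text{and}\quad\tau_x\big(D^2(a+\hat W)[y,y']+y\cdot Df'+y'\cdot Df\big).
\]
By \eqref{ibp} and the chain rule we obtain, on $\mathbb B_R$,
\begin{equation}\label{twoder}
|D\phi[\xi]|\le C\Lambda\rho^{-h}|\xi|_0,\qquad|D^2\phi[\xi,\xi']|\le C\Lambda^2\rho^{-2h}|\xi|_0|\xi'|_0 .
\end{equation}

\emph{Step 2: moments.} Let $\cZ=\mathbb B_R\times\mathbb B_1$, with the distance induced by $|\cdot|_0$ on both factors. For $z=(\theta,\xi)$ and $z'=(\theta',\xi')$ in $\cZ$, \eqref{twoder} gives
\[
\big|D\phi(\theta)[\xi]-D\phi(\theta')[\xi']\big|\le C\Lambda^2\min\{\rho^{-h},\rho^{-2h}|z-z'|_0\}\le C\Lambda^2\rho^{-3h/2}|z-z'|_0^{1/2}.
\]
Put $U_I(z)=DG_I(\theta)[\xi]$. We apply Lemma \ref{lem:mart}, with $b=3h/2<1/2$, to the process $DG_r(\theta)[\xi]-DG_r(\theta')[\xi']$. For all $p\ge2$ this yields
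\begin{equation}\label{mom}
\|U_I(z)-U_I(z')\|_{L^p}\le Cp^2\,|I|^{1-3h/2}\,|z-z'|_0^{1/2}.
\end{equation}

\emph{Step 3: chaining.} Discarding the modes with $\kappa_j>N$ moves a point of $\cZ$ by at most $CN^{-(q-s-2)}$, and leaves at most $CN^d$ coordinates. Let $d_0=\diam\cZ$. By the last inequality in \eqref{expo}, for each $l\ge0$ there is a net $\cZ_l\subset\cZ$ of mesh $d_02^{-l}$ with at most $\exp(C2^{l\eta})$ points.

Let $\Delta_l$ be the maximum of $|U_I(z)-U_I(z')|$ over the pairs in $\cZ_l\cup\cZ_{l+1}$ at distance at most $3d_02^{-l}$. We use \eqref{mom} with the exponent $p'=p+2^{l\eta}$, and bound $\Delta_l^{p'}$ by the sum over these pairs. This gives
\[
\|\Delta_l\|_{L^p}\le C_p\,|I|^{1-3h/2}\,2^{l(2\eta-1/2)}.
\]
Since $U_I$ is continuous, $|U_I(z)-U_I(z')|\le3\sum_{i\ge l}\Delta_i$ whenever $|z-z'|_0\le d_02^{-l}$. So the $\beta$-H\"older seminorm of $U_I$ on $\cZ$ satisfies $[U_I]_\beta\le C\sum_l2^{l\beta}\Delta_l$. As $\beta+2\eta<1/2$, its $L^p$ norm is at most $C_p|I|^{1-3h/2}$.

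Let $K_0$ be the supremum of $|I|^{-\sigma}[U_I]_\beta$ over the dyadic subintervals of $[0,T]$. For a fixed $p>2/c_0$,
\[
\E K_0^p\le C\sum_l2^l\,2^{-lpc_0/2}\le C .
\]
Up to a null set, every interval is a disjoint union of dyadic ones, with at most two of each length. Hence $[U_I]_\beta\le CK_0|I|^\sigma$ for every $I$. Since $U_I(\theta,0)=0$ and $|\cdot|_0\le|\cdot|$, both estimates follow.
\end{proof}

Let $\Theta_R$ be the set of $R$-Lipschitz curves $\theta:[0,T]\to\mathbb B_R$. For a curve $\delta$ in a normed space and an interval $I$, we denote by $[\delta]_{\sigma,I}$ its $\sigma$-H\"older seminorm on $I$, and we put
\[
\tn{\delta}_I=\sup_I|\delta|+|I|^\sigma[\delta]_{\sigma,I}.
\]
In the next lemma the exceptional event is the same for all curves. The curves may therefore depend on $W$ in any way.

\begin{lemma}\label{lem:curves}
\begin{itemize}
\item[(i)] Let $G:C^2(\T^d;\R^n)\to[-1,1]$ be Borel, and let $R\ge1$. There is a random variable $K$, with $\E K\le C$, such that almost surely, for all $\theta,\theta'\in\Theta_R$ and all intervals $I\subset[0,T]$,
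\begin{equation}\label{key}
\Big|\int_I\big(G_r(\theta(r))-G_r(\theta'(r))\big)\,dr\Big|\le K|I|^\sigma\,\tn{\theta-\theta'}_I .
\end{equation}
\item[(ii)] Let $\cN\subset C^2(\T^d;\R^n)$ be a Borel set with $\PP(W(0)\in\cN)=0$. Almost surely, every Lipschitz curve $(x,a):[0,T]\to\R^d\times E^q$ satisfies $\tau_{x(t)}(a(t)+W(t))\notin\cN$ for a.e.\ $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose first that $G$ is elementary, and put $\delta=\theta-\theta'$. With the partitions of $I$ used in Lemma \ref{lem:mart}, the sums
\[
S_l=\sum_J\big(G_J(\theta(t_J))-G_J(\theta'(t_J))\big)
\]
converge to the integral in \eqref{key}. By Lemma \ref{lem:frozen}, $|S_0|\le K|I|^\sigma\sup_I|\delta|$. With $\theta^\lambda=\theta'+\lambda\delta\in\Theta_R$, the contribution of $J$ to $S_{l+1}-S_l$ is
\[
\int_0^1\Big(DG_{J^+}(\theta^\lambda(t_J'))[\delta(t_J')]-DG_{J^+}(\theta^\lambda(t_J))[\delta(t_J)]\Big)\,d\lambda .
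\]
Its modulus is at most $K|J|^\sigma\big(|J|^\sigma[\delta]_{\sigma,I}+(R|J|)^\beta\sup_I|\delta|\big)$. Hence
\[
|S_{l+1}-S_l|\le CK|I|^\sigma\,\tn\delta_I\,\big(2^{l(1-2\sigma)}+2^{l(1-\sigma-\beta)}\big),
\]
which is summable by \eqref{expo}. This proves (i) for elementary $G$, with a bound $C_*$ on $\E K$ that does not depend on $G$.

Consider the class of all Borel functions $G$, with $|G|\le1$, for which (i) holds with $\E K\le C_*$. It is closed under pointwise limits of sequences: take $K=\liminf K_k$, and use dominated convergence and Fatou's lemma. By mollification, it contains the continuous functions of finitely many Fourier coefficients. Since the Fej\'er means of a $C^2$ function converge to it in $C^2$, it contains all continuous $G$. By the Lebesgue-Hausdorff theorem, it contains all Borel $G$.

(ii) The Cameron-Martin space of $W(0)$ is $E^s\supset E^q$, and $\tau_xW(t)$ has the law of $W(0)$. Therefore $\PP(\tau_x(a+W(t))\in\cN)=0$ for every fixed $(t,x,a)$. Let $G=\mathbf 1_\cN$. By Fubini's theorem, $\int_0^TG_r(\theta(r))\,dr=0$ almost surely for each fixed $\theta\in\Theta_R$. So almost surely this integral vanishes on a countable subset of $\Theta_R$ which is dense for uniform convergence. On $\Theta_R$, uniform convergence implies convergence in $\tn\cdot_{[0,T]}$, because $\sigma<1$. By \eqref{key}, the integral vanishes on all of $\Theta_R$. It remains to let $R$ run through $\N$.
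\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the event.} The Hamiltonian $H_{\tau_xY}$ is the translate of $H_Y$ by $x$. Hence $\cV(x,H_Y)=\cV(0,H_{\tau_xY})$, and $(x,H_Y)$ is regular if and only if $\tau_xY$ lies outside the Borel set
\[
\cN=\{Y\in C^2(\T^d;\R^n):\varrho(0,H_Y)>0\}.
\]
Condition on the last $n-1$ components of $W(0)$, and apply Proposition \ref{prop:mane} to the first one. Almost surely $\cS(H_{W(0)})$ consists of one function, which is differentiable a.e.\ because it is Lipschitz. By translation invariance and Fubini's theorem,
\[
\PP(W(0)\in\cN)=\E\int_{\T^d}\mathbf 1_\cN(\tau_xW(0))\,dx=0 .
\]
For $Y\notin\cN$ let $\mathsf b(Y)$ be the only element of $\cV(0,H_Y)$, and let $\mathsf b=0$ on $\cN$. The map $\mathsf b$ is Borel. From now on we fix a realization of $W$ in $C([0,T];C^3)$ for which Lemma \ref{lem:curves}(ii) holds for $\cN$, and \eqref{key} holds with a finite constant for all $R\in\N$ and all the functions
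\[
G=\max\{-1,\min\{1,\mathsf b_i/k\}\},\qquad 1\le i\le d,\quad k\in\N .
\]
These are countably many almost sure conditions, and they do not involve $A$.

\emph{Step 2: existence.} Let $A$ satisfy {\bf(C)}. The range of $\cH^W$ is compact, so all the sets $\cV(x,\cH^W[t,\mu])$ lie in a ball of radius $C_0$. Let $m$ be any relaxed solution; one exists for each $m_0$ by Proposition \ref{prop:relaxed}. The curve $m$ is $C_0$-Lipschitz for $\Wass$. Hence $a(t)=A(t,m(t))$ is bounded and Lipschitz in $E^q$, with constants independent of $m$.

By a \emph{path of $m$} we mean a Lipschitz curve $X:[0,T]\to\T^d$, or a lift of it to $\R^d$, such that $\dot X\in\cV(X,\cH^W[t,m(t)])$ a.e. We apply Lemma \ref{lem:curves}(ii) to $(X,a)$. For every path and for a.e.\ $t$, the pair $(X(t),\cH^W[t,m(t)])$ is regular, and so
\begin{equation}\label{ode}
\dot X(t)=\mathsf b\big(\tau_{X(t)}(a(t)+W(t))\big).
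\end{equation}
By the superposition principle \cite[Theorem 8.2.1]{ags}, a continuous curve in $\cP$ solving a continuity equation with a bounded Borel field is the family of time marginals of a probability measure on the integral curves of that field. Thus $m$ is represented by a probability measure on its paths. Fubini's theorem now gives $\cD(m)=0$.

\emph{Step 3: uniqueness and stability.} Let $m,m'$ be relaxed solutions, with associated curves $a,a'$. Let $X,X'$ be paths of $m,m'$, lifted so that at some time $X$ lies in $[0,1)^d$ and $|X-X'|$ equals their distance on the torus. Then $(X,a)$ and $(X',a')$ belong to $\Theta_R$, for some $R$ independent of the solutions and of the paths. Put $\delta=X-X'$. We use \eqref{ode}, and \eqref{key} with $k\ge C_0$ on every subinterval of a closed interval $I$. This gives
\[
[\delta]_{\sigma,I}\le K\big(\tn\delta_I+\tn{a-a'}_I\big),
\]
with a new constant $K$ depending only on $A$ and on the realization. Consequently, for any $t_0\in I$,
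\begin{equation}\label{gron}
\tn\delta_I\le|\delta(t_0)|+2K|I|^\sigma\big(\tn\delta_I+\tn{a-a'}_I\big).
\end{equation}

Glue the measures representing $m$ and $m'$ along an optimal plan between $m_0$ and $m_0'$, and lift the paths at time $0$. We obtain a probability $\pi$ on pairs of paths with $\int|\delta(0)|\,d\pi=\Wass(m_0,m_0')$. By {\bf(C)},
\[
a(t)-a'(t)=\int_0^1\!\!\int D_mA\big(t,[X^\lambda(t)],X^\lambda(t)\big)\,\delta(t)\,d\pi\,d\lambda .
\]
All the curves $X^\lambda$ are $C_0$-Lipschitz. So the factor in front of $\delta(t)$ is bounded and Lipschitz in $t$, uniformly in $\lambda$ and in the paths. It follows that $\tn{a-a'}_I\le C_1\int\tn\delta_I\,d\pi$, with $C_1$ independent of $I$, $m$ and $m'$.

Choose $T_0>0$ such that $2K(1+C_1)T_0^\sigma\le1/2$. Integrating \eqref{gron}, in which all terms are bounded, we get
\[
\int\tn\delta_I\,d\pi\le2\int|\delta(t_0)|\,d\pi\qquad\text{whenever }|I|\le T_0 .
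\]
By iteration, $\Wass(m(t),m'(t))\le C\,\Wass(m_0,m_0')$ with $C=2^{\lceil T/T_0\rceil}$. Together with Step 2, this proves well-posedness and (i).

\emph{Step 4: the flow and the agents.} Take $m'=m$, so that $a'=a$. Then \eqref{gron} gives $\tn\delta_I\le2|\delta(t_0)|$ for $|I|\le T_0$. We lift at time $t_0$ and iterate forward and backward. Any two paths of $m$ thus satisfy
\[
\dist(X(t),X'(t))\le C\,\dist(X(t_0),X'(t_0))\qquad\forall\,t,t_0\in[0,T].
\]
A differential inclusion whose right-hand side is bounded and upper semicontinuous, with nonempty compact convex values, has a global solution through every point \cite[Chapter 2]{ac}. So exactly one path of $m$ passes through each $(t_0,x)$. With Step 2, this proves (ii).

By (ii), the solution starting from an empirical measure remains empirical, and its atoms solve the system in (iii). Conversely, the empirical measure of any solution of that system is a relaxed solution, as one sees by averaging the velocities of the agents located at the same point. The $X_i$ are paths of it. Hence (iii) follows from Steps 2 and 3 and the uniqueness of paths.
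\end{proof}

\section{Generic Hamiltonians}\label{sec:generic}

The statements of this section involve no probability. In part (b) below, $\cH^W$ is defined by \eqref{model} with a deterministic $W$.

\begin{theorem}\label{thm:generic}
Let $\ell\in\{2,3,\dots,\infty\}$.
\begin{itemize}
\item[(a)] The well-posed models form a dense $G_\delta$ subset of $\Mod$.
\item[(b)] Assume {\bf(H)}, and {\bf(C)} for every $q$. Then $\cH^W$ is well posed for all $W$ in a dense $G_\delta$ subset of $C([0,T];C^\ell(\T^d;\R^n))$.
\item[(c)] Let $\cH\in\Mod$ be arbitrary. For all $V$ in a dense $G_\delta$ subset of $C([0,T];C^\ell(\T^d))$ and all $m_0\in\cP\cap L^\infty$, system \eqref{MFG} for the model $\cH-V$ has a solution with bounded density.
\end{itemize}
\end{theorem}

\begin{proof}
The sets in (a) and (b) are zero sets of the function $\Phi$ of Proposition \ref{prop:relaxed}, hence $G_\delta$ sets. We show that they are dense.

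(a) Let $\cH\in\Mod$. A partition of unity on $[0,T]\times\cP$ and mollification in $(x,p)$ approximate $\cH$ by finite sums $\sum_i\chi_i(t,m)H_i(x,p)$, with $\chi_i\ge0$ continuous and $H_i\in\Ton$ smooth. By the Stone-Weierstrass theorem, each $\chi_i$ is a uniform limit of functions $e^{Z_i}$, where $Z_i$ is a polynomial in $t$ and in finitely many Fourier coefficients of $m$. The model $\sum_ie^{Z_i}H_i$ is of the type in Example \ref{ex}(ii). We apply Theorem \ref{thm:main} to it with $\eps=1/k$, $k\in\N$, using the same Brownian motions. Almost every realization gives a sequence of well-posed models converging to it.

(b) Let $\ell<\infty$, and take $s>d+\ell+1$. Smooth functions $W_0(t,x)$ are dense, and $A+W_0$ satisfies {\bf(C)}. Theorem \ref{thm:main} with $\eps=1/k$ then gives perturbations converging to $W_0$ in $C([0,T];C^\ell)$ for which the model is well posed.

Let $\ell=\infty$. Each set $\{W:\Phi(\cH^W)<1/k\}$ is open and dense in $C([0,T];C^{\ell'})$ for every finite $\ell'\ge2$. By mollification, its trace on $C([0,T];C^\infty)$ is open and dense. We conclude by Baire's theorem.

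(c) Put $\varrho_0=\min\{1,\diam\cS\}$. For $R\in\N$, let $\mathcal C_R$ be the compact set of $R$-Lipschitz curves $[0,T]\to\cP$, and let
\[
\Phi_R(V)=\max_{m\in\mathcal C_R}\int_0^T\varrho_0\big(\cH[t,m(t)]-V(t)\big)\,dt .
\]
By Fatou's lemma, the integral is upper semicontinuous in $(m,V)$. So the maximum is attained, and $\Phi_R$ is upper semicontinuous. We show that each open set $\{\Phi_R<c\}$, $c>0$, is dense.

Fix $V_0$. Choose rationally independent numbers $\vartheta_j$, and $c_j>0$ such that $\sum_jc_j\|f_j\|_{C^i}<\infty$ for all $i$. Put
\[
V_k(t)=\sum_jc_j\cos(k\vartheta_jt)\,f_j\qquad(k\ge1).
\]
After multiplying the $c_j$ by a small factor, all the $V_k$ lie in a prescribed neighborhood of $0$. Let $Q$ be the law of $\sum_jc_j\cos(\xi_j)f_j$, with $\xi_j$ independent and uniform on $[0,2\pi]$. By Weyl's equidistribution argument, $dt\,\delta_{V_k(t)}\rightharpoonup dt\otimes Q$. Let $m_k$ be a maximizer for $V_0+V_k$. Along any subsequence with $m_k\to m$, upper semicontinuity gives
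\[
\limsup_k\Phi_R(V_0+V_k)\le\int_0^T\!\!\int\varrho_0\big(\cH[t,m(t)]-V_0(t)-f\big)\,Q(df)\,dt .
\]
The right-hand side vanishes by Proposition \ref{prop:mane}. This proves density.

By Baire's theorem, all the $\Phi_R$ vanish on a dense $G_\delta$ set. For $V$ in this set, take the relaxed solution with bounded density given by Proposition \ref{prop:relaxed}(i). It belongs to some $\mathcal C_R$. So for a.e.\ $t$ there is only one $u(t)$, which is differentiable Lebesgue-a.e.\ and hence $m(t)$-a.e. The defect is zero, and Remark \ref{rem:sol} gives a solution.
\end{proof}

We end by showing that Theorem \ref{thm:generic}(b) fails for potentials that are independent of time, and also in the Lipschitz topology in time. Let $d=1$ and
\[
I_-=[-\tfrac18,\tfrac18],\qquad I_+=[\tfrac38,\tfrac58],\qquad J=[\tfrac3{16},\tfrac5{16}].
\]
Fix $\varphi\in C^\infty(\T)$ such that $\varphi=1$ on $I_-$, $\varphi=-1$ on $I_+$ and $\varphi(x)=x-\frac14$ on $J$. Put
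\[
F(x,m)=1-\cos4\pi x+z(m)\varphi(x),\qquad z(m)=\int_\T\varphi\,dm .
\]
This coupling is covered by Example \ref{ex}(i). It is monotone in the sense of Lasry and Lions, since $\int(F(\cdot,m)-F(\cdot,m'))\,d(m-m')=(z(m)-z(m'))^2$.

\begin{proposition}\label{prop:counter}
There is $\delta>0$ with the following property. Let $0<T\le\delta$, and let $V\in C([0,T];C^2(\T))$ satisfy $|V|\le\delta$ and $|V(t,x)-V(t',x)|\le\delta|t-t'|$. Then, for some smooth density $m_0$, system \eqref{MFG} with $\cH=\frac12p^2-F(x,m)-V(t,x)$ has two solutions whose distributions differ at every positive time.
\end{proposition}

\begin{proof}
For $|z|\le4\delta$ put
\[
U(t,x,z)=1-\cos4\pi x+z\varphi(x)+V(t,x),\qquad w=\sqrt{2\big(U-\min\nolimits_xU\big)} .
\]
Let $c_\pm(t)$ be the minimum of $U(t,\cdot,0)$ on $I_\pm$, and let $z_*=(c_+-c_-)/2$. Then $|z_*|\le\delta$ and $z_*$ is $\delta$-Lipschitz. The minimum of $U(t,\cdot,z)$ on $I_\pm$ equals $c_\pm(t)\mp z$. For small $\delta$, all global minimum points are close to $0$ or to $\frac12$. Hence there is one in $I_\pm$ whenever $\pm(z-z_*(t))\ge0$. Call $y_\pm$ the leftmost one.

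Let $u_\pm$ be the distance from $y_\pm$ for the length element $w\,|dx|$. Since $w(y_\pm)=0$, it is a viscosity solution of $\frac12|u'|^2-U=-\min_xU$. For small $\delta$, the function $w$ is uniformly close to $2|\sin2\pi x|$. It follows that $1\le w\le3$ on $J$, and that the shortest arc from $y_\pm$ to a point of $J$ is the one that avoids $\frac34$. Therefore $-u_\pm'=\pm w$ on $J$.

Choose a smooth density $m_0$, supported in $[\frac7{32},\frac9{32}]$, with $z(m_0)=z_*(0)$. For $x\in J$, the function $w$ is Lipschitz in $(x,z)$. So for small $\delta$ the two nonlocal equations
\[
\partial_tm^\pm\pm\partial_x\big(m^\pm\,w(t,x,z(m^\pm))\big)=0,\qquad m^\pm(0)=m_0,
\]
have solutions on $[0,T]$, supported in $J$, with $|z(m^\pm)|\le4\delta$. Since $\varphi'=1$ on $J$, we have $\pm\frac d{dt}z(m^\pm)\ge1$. Hence $\pm\big(z(m^\pm(t))-z_*(t)\big)\ge(1-\delta)t$. Thus $m^+$ and $m^-$, with the normalized functions $u_+$ and $u_-$, both solve \eqref{MFG}, and $m^+(t)\ne m^-(t)$ for $t>0$.
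\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ags} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{ac} J.-P. Aubin, A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{cm} F. Camilli, C. Marchi, On quasi-stationary Mean Field Games of controls, \emph{Appl. Math. Optim.} 87 (2023).
\bibitem{cmm} F. Camilli, C. Marchi, C. Mendico, A note on first order quasi-stationary Mean Field Games, arXiv:2409.18483.
\bibitem{cs} P. Cannarsa, C. Sinestrari, \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{cg} R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, \emph{Stochastic Process. Appl.} 126 (2016), 2323--2366.
\bibitem{davie} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007), rnm124.
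\bibitem{dfiz} A. Davini, A. Fathi, R. Iturriaga, M. Zavidovique, Convergence of the solutions of the discounted Hamilton-Jacobi equation, \emph{Invent. Math.} 206 (2016), 29--55.
\bibitem{del} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7 (2019), 598--678.
\bibitem{Fa} A. Fathi, \emph{Weak KAM Theorem in Lagrangian Dynamics}, lecture notes, 2008.
\bibitem{gg} L. Galeati, M. Gubinelli, Noiseless regularisation by noise, \emph{Rev. Mat. Iberoam.} 38 (2022), 433--502.
\bibitem{hu} X. Hu, Existence of solutions and selection problem for quasi-stationary contact Mean Field Games, arXiv:2507.10112.
\bibitem{hcm} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.
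\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{le} K. L\^e, A stochastic sewing lemma and applications, \emph{Electron. J. Probab.} 25 (2020), no. 38.
\bibitem{mane} R. Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, \emph{Nonlinearity} 9 (1996), 273--310.
\bibitem{marx} V. Marx, Infinite-dimensional regularization of McKean-Vlasov equation with a Wasserstein diffusion, arXiv:2002.10157.
\bibitem{mou} C. Mouzouni, On quasi-stationary Mean Field Games models, \emph{Appl. Math. Optim.} 81 (2020), 655--684.
\bibitem{orl} W. Orlicz, Zur Theorie der Differentialgleichung $y'=f(x,y)$, \emph{Bull. Acad. Polon. Sci. S\'er. A} (1932), 221--228.
\bibitem{wr} L. Wresch, Path-by-path uniqueness of infinite-dimensional stochastic differential equations, arXiv:1706.07720.
\end{thebibliography}
}
\end{document}
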